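\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\def\ev{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\cov{\mathrm{Cov}}

\begin{document}

\title{\bf The Critical Dimension for Sample Means and Mini-batch Stochastic Gradient Descent under Algebraic Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Chen and Shang analyzed stochastic gradient descent (SGD) on alternating blocks of a $\phi$-mixing stream and suggested an extension to strong mixing. We determine the dimension up to which the consistency of their estimator survives this extension. The answer rests on a sharp threshold for sample means. Consider $n$ random vectors with $N$ uniformly bounded coordinates and strong mixing coefficients $O(k^{-\eta})$. A union bound controls only polynomially many coordinates. We prove that all the coordinate means converge simultaneously when $N\le n^{c\log_2n}$ with $c<\eta/2$, and we construct a stationary counterexample for every $c>\eta/2$. If $\eta\ge1$ and $\log N=o(\log^2n)$, the rate is $n^{-1/2+o(1)}$. We then consider possibly nonconvex losses on the unit ball whose mean is $1$-strongly convex and whose gradients are $K$-Lipschitz and bounded by $K$. For fixed $K$ above an absolute constant, uniform consistency of the alternating-block estimator ends at a dimension of order $\log^2n$. The ratio of our upper and lower bounds on this dimension tends to one as $K$ grows. Under $\phi$-mixing, the same estimator with growing batches is uniformly consistent in all dimensions.
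\end{abstract}

\section{Introduction}
Let $\{Z_i\}$ be a stationary time series, and suppose that we wish to estimate
\[
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\ev\{l(Z_1,\theta)\},\qquad \Theta\subset\mathbb R^d .
\]
Liu, Chen and Shang (2023) run two mini-batch SGD trajectories on alternating blocks of the stream. Under $\phi$-mixing, each block is close in total variation to being independent of the iterate at which its gradients are evaluated. They deduce consistency, asymptotic normality and the validity of a bootstrap. The first future direction they name is to weaken $\phi$-mixing, for instance to strong mixing ($\alpha$-mixing).

This paper shows how far their consistency result can be taken in that direction when $d$ grows with the sample size $n$. The problem reduces to a basic question: how many sample means of a strongly mixing sequence can be controlled at once?

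\subsection{Related Works}
SGD goes back to Robbins and Monro (1951), and the limit theory of its average to Polyak and Juditsky (1992). Guarantees for mixing streams usually measure dependence in total variation (Duchi et al., 2012; Agarwal and Duchi, 2013; Liu, Chen and Shang, 2023). Recent work covers martingale-type dependence (Shen, Zhang and Zhou, 2026), mirror descent with dependent observations (Fort, Juditsky and Liang, 2026), and the bias of quantile SGD under finite memory (Li, Lei and Wu, 2026).

There are two standard ways to bound the largest of $N$ dependent sample means. The first is the independent block method of Yu (1994). At algebraic mixing rates it lets $\log N$ be a power of $n$, but it requires absolute regularity.

The second applies under strong mixing and combines a scalar inequality with a union bound. At geometric rates one can use the Bernstein inequality of Merlev\`ede, Peligrad and Rio (2011). At the rate $k^{-\eta}$ with $\eta>1$, the Fuk--Nagaev inequality (Rio, 2017, Chapter 6) bounds the probability that a bounded mean deviates by $x$ with a remainder of order $n^{-\eta}x^{-\eta-1}$, up to logarithms. This gives convergence for $N$ up to about $n^\eta$, and a nearly root-$n$ rate for $N$ up to about $n^{(\eta-1)/2}$. Related uses of scalar inequalities at algebraic rates include Andrews and Pollard (1994) and Lovas and Tukora (2026). We know of no earlier result that allows superpolynomial $N$ under boundedness and algebraic strong mixing alone.

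\textbf{Notation:} For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\pr(A\cap B)-\pr(A)\pr(B)|$ and $\phi(\mathcal A,\mathcal B)$ that of $|\pr(B|A)-\pr(B)|$, over $A\in\mathcal A$ of positive probability and $B\in\mathcal B$. Let $R(\mathcal A,\mathcal B)$ be the maximal correlation between square integrable variables measurable with respect to the two fields, so that $\alpha\le R$. For a sequence, $\alpha(k),\phi(k),R(k)$ are the suprema over $s$ of these coefficients between the observations up to time $s$ and those from time $s+k$ on. For a vector sequence they always refer to the whole vector. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $a_t\asymp b_t$ if $a_t/b_t$ is bounded away from $0$ and $\infty$. Logarithms without a subscript are natural.

\subsection{Challenges and Our Contribution}
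Neither standard method reaches the true threshold. Strong mixing gives no total variation comparison with independent blocks. A better scalar inequality would not help either, since a single mean can deviate by a constant with probability of order $n^{-\eta}$. A random sign that is held fixed between heavy-tailed renewal times behaves in this way. An upper bound must therefore treat the coordinates jointly. The following example marks the limit of any such bound.

\begin{proposition}\label{prop:example}
Let $c_0,\eta,\epsilon>0$ and $c>\eta/2$. There is a stationary sequence $\xi_t=(\xi_{t,1},\xi_{t,2},\ldots)$ in $\{0,1\}^{\mathbb N}$, with i.i.d.\ coordinate processes, such that $\ev(\xi_{t,i})\le\epsilon$ and $\alpha(k)\le R(k)\le c_0k^{-\eta}$ for all $k\ge1$, while almost surely
\[
\max_{i\le n^{c\log_2n}}\ \frac1n\sum_{t=1}^n\xi_{t,i}=1\qquad\text{for all large }n .
\]
\end{proposition}

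Under the bound $\alpha(k)\le c_0k^{-\eta}$, we prove three further results.
\begin{enumerate}[label=(\roman*)]
\item The constant $\eta/2$ is exact. For $c<\eta/2$, any $n^{c\log_2n}$ uniformly bounded sample means converge simultaneously at a polynomial rate. Stationarity is not needed.
\item If $\log N=o(\log^2n)$, the largest of $N$ uniformly bounded means obeys the usual variance bound for a single mean, up to a factor $n^{o(1)}$. For $\eta\ge1$, every polynomial $N$ thus has the rate $n^{-1/2+o(1)}$.
\item Take learning rates $\gamma_t\asymp t^{-\rho}$ and batch sizes $B_t\asymp t^\beta$. Consider possibly nonconvex losses on the unit ball with a $1$-strongly convex mean, and with gradients that are $K$-Lipschitz and bounded by $K$. For large fixed $K$, uniform consistency of the estimator of Liu, Chen and Shang ends at
\[
d\approx\frac\eta2\left(\frac{\rho+\beta}{1+\beta}\right)^2\frac{(\log_2n)^2}{\log_2K+O(1)} .
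\]
\end{enumerate}

Several ingredients are borrowed. Dyadic recursion is classical in mixing theory (Ibragimov, 1975), and Cantor-like index sets were used by Merlev\`ede, Peligrad and Rio (2011). The Hilbert space covariance inequality is that of Dehling and Philipp (1982). Passing from $\ell_p$ to $\ell_2$ by a power map follows Matou\v sek (1997). Our deterministic $\ell_p$ estimate is an elementary relative of an inequality proposed by Carbery and proved by Carlen et al.\ (2021). The examples use an infinite-server queue, a standard Poisson analogue of the theorem of Kolmogorov and Rozanov (1960), and the familiar fact that independent copies do not increase maximal correlation (Bradley, 2007). The new steps are the doubling inequality in Lemma~\ref{lem:double}, the process that matches it, and the use of that process to move SGD away from $\theta^*$.

Section~\ref{sec:alg} recalls the estimator, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Supplement.

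\section{Mini-batch Stochastic Gradient Descent on Alternating Blocks}\label{sec:alg}
Split the positive integers into consecutive intervals $I_1^a,I_1^b,I_2^a,I_2^b,\ldots$ with $|I_t^a|=|I_t^b|=B_t$. Let $\Pi$ be the projection onto $\Theta$. From deterministic initial values in $\Theta$, the procedure of Liu, Chen and Shang (2023) computes
\[
\theta_t^k=\Pi\{\theta_{t-1}^k-\gamma_t\widehat H_t^k(\theta_{t-1}^k)\},\qquad
\widehat H_t^k(\theta)=\frac1{B_t}\sum_{i\in I_t^k}\nabla l(Z_i,\theta),\qquad k=a,b .
\]
After $T$ iterations it has read $n=2\sum_{t\le T}B_t$ observations, and it returns
\[
\overline\theta_T=\frac1n\sum_{t=1}^TB_t(\theta_t^a+\theta_t^b).
\]
Throughout, we fix sequences $\gamma_t\asymp t^{-\rho}$ and $B_t\asymp t^\beta$ with $\rho\in(1/2,1)$ and $\beta\ge0$. Near iteration $T$, the step sizes add up to a constant over about $B_T/\gamma_T\asymp T^{\rho+\beta}$ observations. This window length determines the critical dimension.

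\section{Asymptotic Theory}\label{sec:theory}
We treat sample means first and then apply the result to $\overline\theta_T$. The constants $c_0,\eta>0$ are arbitrary and fixed.

\subsection{Uniform Convergence of Sample Means}
\begin{Assumption}\label{A:mix}
The strong mixing coefficients satisfy $\alpha(k)\le c_0k^{-\eta}$ for all $k\ge1$.
\end{Assumption}

Let $\mathcal M(n,N)$ be the supremum of $\ev\|n^{-1}\sum_{t=1}^nX_t\|_\infty^2$ over all sequences $X_1,\ldots,X_n$ of centered random vectors in $[-1,1]^N$, stationary or not, that satisfy Assumption~\ref{A:mix}.

\begin{theorem}\label{thm:max}
The following bounds hold.
\begin{enumerate}[label=(\roman*)]
\item If $\log N_n=o(\log^2n)$, then $\mathcal M(n,N_n)\le n^{-\min(\eta,1)+o(1)}$.
\item For every $c\in(0,\eta/2)$ there are $C,\kappa>0$, depending only on $c,c_0,\eta$, such that $\mathcal M(n,N)\le Cn^{-\kappa}$ whenever $N\le n^{c\log_2n}$.
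\end{enumerate}
\end{theorem}

Centering the example in Proposition~\ref{prop:example} and letting $\epsilon\to0$ gives the converse to (ii). Together they show that
\[
\lim_{n\to\infty}\mathcal M\big(n,\lceil n^{c\log_2n}\rceil\big)=
\begin{cases}0,&0<c<\eta/2,\\ 1,&c>\eta/2.\end{cases}
\]

\begin{Remark}
The threshold can be read as follows. Suppose that some coordinate deviates throughout two stretches of length $2^j$ separated by a gap. If each stretch pointed to that coordinate, the two would be strongly dependent. So it has to be hidden among about $2^{\eta j}$ others that deviate on one stretch only. The same requirement arises at every dyadic scale, and $\prod_{j\le\log_2n}2^{\eta j}=n^{(\eta/2+o(1))\log_2n}$.
\end{Remark}

\subsection{Consistency in Growing Dimension}
\begin{Assumption}\label{A:loss}
The sequence $\{Z_i\}$ is stationary, and the following hold for a fixed $K\ge1$.
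\begin{enumerate}[label=(\roman*)]
\item $\Theta$ is the closed unit ball of $\mathbb R^d$.
\item For every $z$, the map $\nabla l(z,\cdot)$ is $K$-Lipschitz on $\Theta$ and has norm at most $K$.
\item $\ev\{\nabla l(Z_1,\theta)\}=\nabla L(\theta)$, $L$ is $1$-strongly convex, and $\theta^*$ is an interior point of $\Theta$.
\end{enumerate}
\end{Assumption}

As in Liu, Chen and Shang (2023), convexity is required of $L$ only. The next statement is their consistency argument with the dependence on $d$ made explicit. We include it for comparison.

\begin{proposition}\label{prop:phi}
Let $\beta>0$ and fix a sequence $\overline\phi(k)\downarrow0$. Then $\ev\|\overline\theta_T-\theta^*\|^2\to0$ uniformly over all dimensions and all problems that satisfy Assumption~\ref{A:loss} and $\phi(k)\le\overline\phi(k)$.
\end{proposition}

Let $\mathcal E_T(d)$ be the supremum of $\ev\|\overline\theta_T-\theta^*\|^2$ over all initial values and all problems in dimension $d$ that satisfy Assumptions~\ref{A:mix} and~\ref{A:loss}. Define
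\[
\Lambda_T=\frac\eta2\{(\rho+\beta)\log_2T\}^2\sim\frac\eta2\left(\frac{\rho+\beta}{1+\beta}\right)^2(\log_2n)^2 .
\]

\begin{theorem}\label{thm:sgd}
There is an absolute constant $C_*$ such that the following hold for every $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $d_T\log_2(17K)\le(1-\epsilon)\Lambda_T$ for all large $T$, then $\mathcal E_T(d_T)=O(T^{-\kappa})$ for some $\kappa>0$.
\item If $K>C_*$ and $d_T\log_2(K/C_*)\ge(1+\epsilon)\Lambda_T$ for all large $T$, then $\liminf_T\mathcal E_T(d_T)>0$. This is attained by problems, depending on $T$, with infinitely differentiable losses, $\nabla^2L\equiv I$ and $R(k)\le c_0k^{-\eta}$. The lower bound holds for all deterministic initial values, including $\theta^*$.
\end{enumerate}
\end{theorem}

\begin{Remark}
For the tuning $\rho=2/3$, $\beta\approx1/3$ recommended by Liu, Chen and Shang, $\Lambda_T\approx(9\eta/32)(\log_2n)^2$. Larger exponents can raise the constant toward $\eta/2$, but the order stays $\log^2n$. The sample losses in (ii) are nonconvex. They meet the regularity conditions in Assumption~2 of that paper, but (ii) makes no claim about its four convex regression examples or about other estimators.
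\end{Remark}

\section{Conclusion and Future Works}\label{sec:conc}
At the strong mixing rate $k^{-\eta}$, the critical number of uniformly bounded sample means is $n^{(\eta/2+o(1))\log_2n}$. For the losses in Assumption~\ref{A:loss} with $K>C_*$, the critical dimension of alternating-block SGD is of order $\log^2n$. With growing batches there is no such limit under $\phi$-mixing.

We have not settled the boundary case $c=\eta/2$, the best exponent $\kappa$ in Theorem~\ref{thm:max}(ii), or the gap between $17K$ and $K/C_*$ in Theorem~\ref{thm:sgd}. Normal approximation and bootstrap validity below the critical dimension are also not addressed here.

\section*{Supplement}
\setcounter{subsection}{0}\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\Roman{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

Section~\ref{s:prelim} contains two known facts with short proofs. Theorem~\ref{thm:max} is proved in Section~\ref{s:max} and Proposition~\ref{prop:example} in Section~\ref{s:example}. Sections~\ref{s:cons} and~\ref{s:incons} treat SGD.

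\subsection{Preliminary Lemmas}\label{s:prelim}
We use the classical bound $|\cov(U,V)|\le4\alpha(\sigma(U),\sigma(V))$ for real variables with $|U|,|V|\le1$.

\begin{lemma}\label{lem:hilbert}
If $U,V$ are random vectors in the Euclidean unit ball of $\mathbb R^N$, then
\[
|\ev\langle U,V\rangle-\langle\ev U,\ev V\rangle|\le8\alpha(\sigma(U),\sigma(V)).
\]
\end{lemma}
\begin{proof}
By approximation, assume that $U,V$ take finitely many values $x_i,y_j$. Put $m_{ij}=\pr(U=x_i,V=y_j)-\pr(U=x_i)\pr(V=y_j)$. Grothendieck's inequality, whose real constant is below $2$ (Krivine, 1979), gives
\[
\Big|\sum m_{ij}\langle x_i,y_j\rangle\Big|\le2\max_{s_i,s_j'\in\{-1,1\}}\Big|\sum m_{ij}s_is_j'\Big| .
\]
Each sum on the right is the covariance of two signs, so it is at most $4\alpha$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:poisson}
Consider countably many independent Poisson variables. Let $(U_i)$ be sums over pairwise disjoint subfamilies, and let $(V_j)$ be another such collection, all with finite positive means. If $Q_{ij}$ is the correlation of $U_i$ and $V_j$, then $R(\sigma(U),\sigma(V))\le\|Q\|_{\rm op}$.
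\end{lemma}
\begin{proof}
This is the usual Fock space argument (Last and Penrose, 2017, Chapter 18). By martingale convergence we may take both collections finite, and we may assume $\|Q\|_{\rm op}\le1$. For a real vector $f$, put
\[
e_f=\prod_i(1+f_i/\sqrt{\lambda_i})^{U_i}e^{-f_i\sqrt{\lambda_i}},\qquad\lambda_i=\ev U_i,
\]
and define $e_g'$ from $V$ in the same way. A Poisson variable $P$ with mean $\lambda$ satisfies $\ev\{(1+x)^P(1+y)^P\}e^{-\lambda(x+y)}=e^{\lambda xy}$. Hence
\[
\ev e_f=1,\qquad \ev(e_fe_{\tilde f})=e^{\langle f,\tilde f\rangle},\qquad\ev(e_fe_g')=e^{\langle f,Qg\rangle}.
\]
The $e_f$ span a dense subspace of $L^2(\sigma(U))$. Indeed, if $F$ is orthogonal to all of them, then the power series $\ev(F\prod z_i^{U_i})$ vanishes identically.

For finite sums $F=\sum c_se_{f_s}$ and $G=\sum c_s'e'_{g_s}$, put $F_q=\sum c_sf_s^{\otimes q}$ and $G_q=\sum c'_sg_s^{\otimes q}$. Expanding the exponentials gives
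\[
\mathrm{Var}(F)=\sum_{q\ge1}\frac{\|F_q\|^2}{q!},\quad\mathrm{Var}(G)=\sum_{q\ge1}\frac{\|G_q\|^2}{q!},\quad\cov(F,G)=\sum_{q\ge1}\frac{\langle F_q,Q^{\otimes q}G_q\rangle}{q!}.
\]
Since $\|Q^{\otimes q}\|_{\rm op}\le\|Q\|_{\rm op}$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Uniform Convergence of Sample Means}\label{s:max}
For an integer $p\ge2$, a vector $x\in\mathbb R^N$ and a random vector $Y$, define the norms
\[
|x|_p=\Big(\frac1N\sum_{i=1}^N|x_i|^p\Big)^{1/p},\qquad\|Y\|_*=(\ev|Y|_p^2)^{1/2}.
\]
Then $|x|_p\le\|x\|_\infty\le N^{1/p}|x|_p$.

\textbf{Proof sketch:} The large coordinates of two distant averages overlap very little, by Lemma~\ref{lem:hilbert}. Averaging the two therefore contracts $\|\cdot\|_*$. For large $p$, the factor at scale $2^j$ is about $2^{-\eta j/p}$. We multiply these factors over $j$ and compare the product with $N^{1/p}$.

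\begin{lemma}\label{lem:double}
Let $Y,Y'$ take values in $[-1,1]^N$, with $\alpha(\sigma(Y),\sigma(Y'))\le a$ and $\|Y\|_*,\|Y'\|_*\le w$. Suppose that $\pr(|Y_i|>\varepsilon)\le q$ and $\pr(|Y_i'|>\varepsilon)\le q$ for every $i$. Then, for $0<\tau\le1$,
\[
\Big\|\frac{Y+Y'}2\Big\|_*\le\Big(2^{2/p}\,\frac{1+\tau^{4/p}}2+\frac q{2\tau}\Big)^{1/2}w+\varepsilon+2\sqrt{a/\tau}.
\]
\end{lemma}
\begin{proof}
Put $u_i=|Y_i|1\{|Y_i|>\varepsilon\}$, $A=|u|_p$ and $\hat u=u/A$, with $\hat u=0$ if $A=0$. Define $u',A',\hat u'$ from $Y'$. Then $|(Y+Y')/2|_p\le\varepsilon+|u+u'|_p/2$. Let
\[
\Gamma=\frac1N\sum_i(\hat u_i\hat u_i')^{p/2},\qquad g=\Gamma^{2/p}.
\]
For $0\le k\le p/2$, H\"older's inequality gives $N^{-1}\sum_i\hat u_i^{p-2k}(\hat u_i\hat u_i')^k\le g^k$. The same holds with $u$ and $u'$ interchanged. The binomial theorem and the Cauchy--Schwarz inequality now yield
\[
|u+u'|_p^p\le(A+gA')^p+(gA+A')^p\le2\{(1+g^2)(A^2+A'^2)\}^{p/2}.
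\]
We use this when $\Gamma\le\tau$, and the triangle inequality when $\Gamma>\tau$. In both cases,
\begin{equation}\label{eq:det}
|u+u'|_p^2\le2^{2/p}(1+\tau^{4/p})(A^2+A'^2)+2AA'\Gamma/\tau .
\end{equation}
Let $U_i=N^{-1/2}A\hat u_i^{p/2}$, and define $U'$ likewise. Then $\|U\|=A\le1$ and $\langle U,U'\rangle=AA'\Gamma$. Since $\pr(U_i\ne0)\le q$, we have $(\ev U_i)^2\le q\ev U_i^2$. Thus $\|\ev U\|^2\le qw^2$, and the same bound holds for $U'$. Lemma~\ref{lem:hilbert} gives $\ev(AA'\Gamma)\le qw^2+8a$. Take expectations in \eqref{eq:det}, divide by $4$, and take square roots.
\end{proof}

Now let $X_1,\ldots,X_n$ be as in the definition of $\mathcal M(n,N)$, and set $X_t=0$ for all other $t\in\mathbb Z$. The extended sequence still satisfies Assumption~\ref{A:mix}. Define
\[
\mathcal C_0=\{0\},\qquad\mathcal C_{j+1}=\mathcal C_j\cup(\mathcal C_j+\max\mathcal C_j+2^j).
\]
Then $|\mathcal C_j|=2^j$ and $\max\mathcal C_j=j2^{j-1}$, and the two halves of $\mathcal C_{j+1}$ are at distance $2^j$. Put
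\[
Y_j(s)=2^{-j}\sum_{t\in s+\mathcal C_j}X_t,\qquad w_j=\sup_s\|Y_j(s)\|_* .
\]
By the triangle inequality, $w_{j+1}\le w_j\le1$.

Let $J$ be the largest integer with $J2^{J-1}\le n$. For large $n$ we have $n/(J+1)<2^J\le n$. The identity $\sum_tX_t=\sum_sY_J(s)$ has at most $2n$ nonzero terms on the right. Hence
\begin{equation}\label{eq:reduce}
\Big(\ev\Big\|\frac1n\sum_{t=1}^nX_t\Big\|_\infty^2\Big)^{1/2}\le2N^{1/p}w_J .
\end{equation}

\begin{lemma}\label{lem:moment}
Let $y$ be a coordinate of $Y_j(s)$, and put $\eta_1=\min(\eta,1)$. Then $\ev y^2\le C(j+1)2^{-j\eta_1}$, where $C$ depends only on $c_0,\eta$. Moreover, for integers $r\ge1$ and $0\le h\le j$,
\[
\ev y^{2r}\le r^{2r}2^{-hr}+8c_02^{-\eta(j-h)} .
\]
\end{lemma}
\begin{proof}
The scalar covariance bound gives $\ev y^2\le2^{-j}(1+8c_0\sum_{1\le k<2^j}k^{-\eta})$, which proves the first claim.

For the second, $\mathcal C_j$ consists of $2^h$ successive translates of $\mathcal C_{j-h}$ at distances at least $2^{j-h}$. So $y$ is the average of $2^h$ centered variables bounded by one. Expand its $2r$-th power. At most $r^{2r}2^{hr}$ of the $2^{2hr}$ products contain no variable exactly once. Every other product has the form $PWP'$, where $W$ occurs once and $P,P'$ collect the earlier and later factors. For such a product,
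\[
|\ev(PWP')|\le|\cov(P,WP')|+|\cov(W,P')|\le8\alpha(2^{j-h}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:max}}]
We may assume that $n$ is large. We apply Lemma~\ref{lem:double} to the two halves of $Y_{j+1}(s)$, for $0\le j<J$, with $a=c_02^{-\eta j}$.

(i) Fix $\delta\in(0,1)$. Take $p=\lceil\delta^2\log n\rceil$, $\tau=n^{-\delta}$ and $q=n^{-2\delta}$. By Lemma~\ref{lem:moment} and Chebyshev's inequality, we can take $\varepsilon=Cn^\delta(\log n)^{1/2}2^{-j\eta_1/2}$. The square of the factor in Lemma~\ref{lem:double} tends to $(1+e^{-4/\delta})/2<2^{\delta-1}$. Therefore
\[
w_{j+1}\le2^{(\delta-\eta_1)/2}w_j+Cn^\delta(\log n)^{1/2}2^{-j\eta_1/2}.
\]
Iterating gives $w_J\le C(\log n)^{3/2}n^{3\delta/2}2^{-J\eta_1/2}$. Since $N_n^{1/p}=n^{o(1)}$, \eqref{eq:reduce} gives $\mathcal M(n,N_n)\le n^{-\eta_1+3\delta+o(1)}$. As $\delta$ is arbitrary, (i) follows.

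(ii) Write $\ell=\log_2n$. Choose $\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
c+\delta(2+\eta+\eta^2)<\eta/2 .
\end{equation}
Put $r=\lceil\eta/\delta\rceil$, $\kappa_0=\delta/(2r)$ and $H=\max(1/\delta,2c/\kappa_0)$. Take
\[
p=\lceil H\ell\rceil,\qquad h=\lceil\delta\ell\rceil,\qquad\varepsilon=n^{-\kappa_0},\qquad\tau_j=\min\{1,n^{\delta(2+\eta)}2^{-\eta j}\}.
\]
Suppose that $\tau_j<1$. Then $j\ge h$, and $2^{-hr}\le n^{-\eta}\le2^{-\eta(j-h)}$. Lemma~\ref{lem:moment} and Markov's inequality allow a choice of $q$ with
\[
q\le Cn^\delta2^{-\eta(j-h)}\le C'n^{-\delta}\tau_j .
\]
Also $a/\tau_j\le c_0n^{-\delta}$. Because $w_j\le1$, Lemma~\ref{lem:double} and the bound $w_{j+1}\le w_j$ give
\[
w_{j+1}\le\omega_jw_j+Cn^{-\kappa_0},\qquad\omega_j=\min\Big\{1,\ 2^{1/p}\Big(\frac{1+\tau_j^{4/p}}2\Big)^{1/2}\Big\}.
\]
If $\tau_j=1$, then $\omega_j=1$ and this recursion holds trivially. Thus $w_J\le\prod_{j<J}\omega_j+CJn^{-\kappa_0}$.

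We have $(1+\tau^{4/p})/2=\tau^{2/p}\cosh(2p^{-1}\log\tau)$ and $\cosh x\le e^{x^2/2}$. Since $|\log_2\tau_j|\le\eta\ell$, it follows that
\[
p\log_2\omega_j\le1+\log_2\tau_j+\frac{(\log_2\tau_j)^2}p\le1-\eta j+\delta(2+\eta+\eta^2)\ell .
\]
Summing over $j<J$ and using $J\sim\ell$, we get
\[
p\log_2\Big(N^{1/p}\prod_{j<J}\omega_j\Big)\le\{c-\eta/2+\delta(2+\eta+\eta^2)+o(1)\}\ell^2 .
\]
By \eqref{eq:delta} and $p\sim H\ell$, the quantity $N^{1/p}\prod\omega_j$ is at most a fixed negative power of $n$. Finally, $N^{1/p}\le n^{c/H}\le n^{\kappa_0/2}$, which takes care of the term $CJn^{-\kappa_0}$. Now apply \eqref{eq:reduce}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{s:example}
We build a slightly richer process than the proposition needs, for later use. Fix $\eta'>\eta$, put $b=\eta'/(2\log2)$, and for $A_0\ge2b$ let
\[
\psi(x)=b\log^2x+A_0\log x,\qquad\text{so that}\qquad e^{\psi(x)}=x^{A_0+(\eta'/2)\log_2x}.
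\]
The function $\psi$ is increasing and concave on $[1,\infty)$. Let $\lambda>0$ and $m\in\{2,3,\ldots,\infty\}$. Define $\overline\nu(\ell)=\lambda e^{-\psi(\ell)}$ for $1\le\ell\le m$ and $\overline\nu(\ell)=0$ for $\ell>m$. Put $\nu(\ell)=\overline\nu(\ell)-\overline\nu(\ell+1)$.

For each interval of $\ell$ consecutive integers, place a Poisson number of \emph{ordinary} copies of it, with mean $\nu(\ell)$. If $m<\infty$, also place \emph{flagged} copies of each interval of length $m$, with a Poisson count of mean $\varpi\overline\nu(m)$, where $\sqrt\varpi=\min(1,c_0/2)m^{-\eta}$. All counts are independent. Let $\xi_t$ indicate that some placed interval contains $t$, and let $\zeta_t$ indicate that a flagged interval starts at $t$. We call the stationary sequence $(\xi_t,\zeta_t)$ the \emph{interval process}.

\begin{lemma}\label{lem:interval}
One can choose $A_0$, depending only on $c_0,\eta,\eta'$, with the following property. For all $\lambda$ and $m$, any finite or countable family of independent copies of the interval process jointly satisfies $R(k)\le c_0k^{-\eta}$ for all $k\ge1$.
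\end{lemma}
\begin{proof}
Consider one copy. For $1\le i\le m$, let $U_i$ and $U_i'$ count the ordinary and the flagged intervals that start at $1-i$ and contain $0$. The process up to time $0$ is determined by these variables and by the individual counts of the intervals that end before $0$.

For $1\le j<m$, let $V_j$ count the intervals of either kind that contain $k$ and end at $k+j-1$. Any flagged interval among them starts before $k$. So the process from time $k$ on is determined by the $V_j$ and by the individual counts of the remaining intervals that meet $[k,\infty)$. Those remaining intervals start at $k$ or later.

We apply Lemma~\ref{lem:poisson} to these two collections. Nonzero correlations occur only for pairs $(U_i,V_j)$ and $(U_i',V_j)$, through the interval of length $\ell=i+j+k-1\le m$. We have $\ev U_i=\overline\nu(i)$ and $\ev V_j\ge\overline\nu(j)$. Concavity and $i+j\le\ell$ give $\psi(i)+\psi(j)\le2\psi(\ell/2)$. Hence
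\[
\mathrm{Corr}(U_i,V_j)\le\frac{\nu(\ell)}{\overline\nu(\ell)}e^{\psi(\ell/2)-\psi(\ell)}=\frac{\nu(\ell)}{\overline\nu(\ell)}\,2^{\eta'/2-A_0}\ell^{-\eta'} .
\]
The ratio $\nu(\ell)/\overline\nu(\ell)$ is at most $\psi'(\ell)$ for $\ell<m$, and it equals one for $\ell=m$. The correlation of $U_i'$ and $V_j$ vanishes unless $\ell=m$, and then it is at most $\sqrt\varpi$.

For a fixed length and kind of interval, the corresponding entries lie in distinct rows and columns. They therefore form a matrix whose operator norm is its largest entry. Adding these matrices gives
\[
\|Q\|_{\rm op}\le2^{\eta'/2-A_0}\Big\{\sum_{\ell>k}\frac{2b\log\ell+A_0}{\ell^{1+\eta'}}+k^{-\eta'}\Big\}+\frac{c_0}2k^{-\eta}.
\]
The expression in braces is at most $C(\eta,\eta')(1+A_0)k^{-\eta}$, so a large $A_0$ gives the claim. For independent copies, $Q$ is block diagonal and has the same norm.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:example}}]
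Take $\eta<\eta'<2c$ and $m=\infty$, and let the coordinates be independent copies of $\xi_t$. Since $\ev\xi_t\le\lambda\sum_\ell e^{-\psi(\ell)}$, a small $\lambda$ makes the mean at most $\epsilon$. Among the first $N=\lfloor n^{c\log_2n}\rfloor$ copies, the number of intervals that start at $1$ and have length at least $n$ is Poisson with mean $N\lambda e^{-\psi(n)}$. This mean exceeds $n$ for large $n$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Consistency}\label{s:cons}
We treat either trajectory, drop its superscript, and write $\Delta_t=\theta_t-\theta^*$. Since $\Pi$ is nonexpansive,
\begin{equation}\label{eq:step}
\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2-2\gamma_t\langle\Delta_{t-1},\widehat H_t(\theta_{t-1})\rangle+K^2\gamma_t^2 .
\end{equation}
Strong convexity gives $\langle\theta-\theta^*,\nabla L(\theta)\rangle\ge\|\theta-\theta^*\|^2$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:phi}}]
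The joint law of $\theta_{t-1}$ and the $t$-th block is within total variation distance $\phi_t=\overline\phi(\min(B_{t-1},B_t))$ of the product of its marginals. The function $\langle\theta-\theta^*,\widehat H_t(\theta)-\nabla L(\theta)\rangle$ is bounded by $4K$ and has mean zero under that product. By \eqref{eq:step},
\[
\ev\|\Delta_t\|^2\le(1-2\gamma_t)\ev\|\Delta_{t-1}\|^2+\gamma_t(16K\phi_t+K^2\gamma_t).
\]
Since $\|\Delta_t\|\le2$, $\sum\gamma_t=\infty$ and $\phi_t,\gamma_t\to0$, we get $\ev\|\Delta_t\|^2\to0$ uniformly. Jensen's inequality transfers this to $\overline\theta_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sgd}(i)}]
For each integer $0\le j\le1+\log_2T$, choose a maximal $2^{-j}/(4K)$-separated subset of $\{\theta\in\Theta:\|\theta-\theta^*\|\le2^{1-j}\}$. By comparing volumes, it has at most $(17K)^d$ points. Let $\mathcal N$ consist of these sets and $\theta^*$. Every $\theta\in\Theta$ is within $\|\theta-\theta^*\|/(4K)+1/T$ of $\mathcal N$, and
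\begin{equation}\label{eq:net}
\log_2(d|\mathcal N|)\le(1-\epsilon)\Lambda_T+O(\log\log T).
\end{equation}
Choose $\sigma\in(0,\rho)$ with $(1-\sigma)^2(\rho+\beta-\sigma)^2>(1-\epsilon)(\rho+\beta)^2$. Fix $t\in[T^{1-\sigma},T]$ and put $w=\lfloor t^{\rho-\sigma}\rfloor$. For a window of iterations $(s,s+w]\subset[t/2,t]$, define
\[
G=\sum_{j=s+1}^{s+w}\gamma_j\asymp t^{-\sigma},\qquad\Xi(\theta)=\frac1G\sum_{j=s+1}^{s+w}\gamma_j\{\widehat H_j(\theta)-\nabla L(\theta)\},\qquad D=\max_{\theta\in\mathcal N}\|\Xi(\theta)\| .
\]
The window spans $\ell\asymp t^{\rho+\beta-\sigma}$ consecutive observations. Summing over them,
\[
\Xi(\theta)=\frac1\ell\sum_ic_i\{\nabla l(Z_i,\theta)-\nabla L(\theta)\}
\]
with deterministic weights $0\le c_i\le C$. By \eqref{eq:net} and the choice of $\sigma$, we have $d|\mathcal N|\le\ell^{c\log_2\ell}$ for a fixed $c<\eta/2$ and all large $T$. Apply Theorem~\ref{thm:max}(ii) to all coordinates at all points of $\mathcal N$. Since $d=O(\log^2T)$, it gives $\ev D\le CT^{-\kappa_1}$ for some $\kappa_1>0$.

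The map $\Xi$ is $2K$-Lipschitz, so $\|\Xi(\theta)\|\le D+\frac12\|\theta-\theta^*\|+2K/T$ on $\Theta$. Within the window, the iterate moves by at most $KG$. Also $\theta\mapsto\langle\theta-\theta^*,\widehat H_j(\theta)\rangle$ is $3K$-Lipschitz. Summing \eqref{eq:step} therefore gives
\begin{align*}
\|\Delta_{s+w}\|^2&\le\|\Delta_s\|^2-2G\langle\Delta_s,\nabla L(\theta_s)+\Xi(\theta_s)\rangle+7K^2G^2\\
&\le(1-G)\|\Delta_s\|^2+G(4D+8K/T+7K^2G).
\end{align*}
Take expectations and iterate over the $\lfloor t/(2w)\rfloor$ consecutive windows that end at $t$. Their values of $G$ add up to order $t^{1-\rho}$. Thus $\ev\|\Delta_t\|^2\le CT^{-\kappa_2}$ for some $\kappa_2>0$, uniformly in $t\in[T^{1-\sigma},T]$. The earlier iterates have total weight $O(T^{-\sigma(1+\beta)})$ in $\overline\theta_T$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}(ii)}\label{s:incons}
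\textbf{Proof sketch:} We attach interval processes to many disjoint narrow cones. Each interval puts a small, slowly moving well into its cone. A flagged interval can also nudge the iterate into the cone, after which the well carries it away from the origin. The ordinary intervals hide which cone is in use, so Lemma~\ref{lem:interval} gives the mixing rate.

\begin{proof}
Throughout, $T$ is large and $d=d_T$.

\textbf{Step 1: The wells.} Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. For a unit vector $v$, let
\[
\Psi_v(x)=\langle v,x\rangle\,\chi(\langle v,x\rangle)\,\chi(\|x-\langle v,x\rangle v\|).
\]
This function is smooth. Its gradient and Hessian have operator norms at most an absolute constant $C_0\ge1$. Put $C_*=200C_0$ and $\delta=2C_0/K<1/100$. For $r>0$, define
\[
\varphi_{v,r}(\theta)=\delta r^2\,\Psi_v\Big(\frac{\theta-rv}{\delta r}\Big).
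\]
Then $\|\nabla\varphi_{v,r}\|\le C_0r$ and $\|\nabla^2\varphi_{v,r}\|_{\rm op}\le K/2$. On its support, $\|\theta-rv\|\le3\delta r$, and hence
\begin{equation}\label{eq:support}
\|\theta\|\ge r/2,\qquad\big\|\theta/\|\theta\|-v\big\|\le6\delta .
\end{equation}
Take a maximal $16\delta$-separated subset of the ball of radius $1/2$ in $\mathbb R^{d-1}$, and lift it by $x\mapsto(\sqrt{1-\|x\|^2},x)$. This gives a set $\mathcal V$ of at least $(32\delta)^{-(d-1)}$ unit vectors with first coordinates at least $\sqrt3/2$. Thus
\begin{equation}\label{eq:keys}
\log_2|\mathcal V|\ge(1+\epsilon)\Lambda_T-O(1).
\end{equation}
The cones $S_v=\{\theta\ne0:\|\theta/\|\theta\|-v\|<8\delta\}$, $v\in\mathcal V$, are disjoint. They lie in the half-space where the first coordinate is positive.

\textbf{Step 2: The data.} Let
\[
m=\lceil T^{\rho+\beta}\log^2T\rceil,\qquad\eta'=(1+\epsilon/2)\eta,\qquad\lambda=\frac{e^{\psi(m)}}{m\varpi|\mathcal V|}.
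\]
Since $\log_2e^{\psi(m)}=(1+\epsilon/2+o(1))\Lambda_T$, \eqref{eq:keys} shows that $\lambda$ tends to zero faster than any power of $T$. Take independent interval processes with these parameters, one for each label $(v,h,\varsigma)\in\mathcal V\times(\mathbb Z/m\mathbb Z)\times\{-1,1\}$. Call $v$ the \emph{direction} of the label. For $0\le x<m$, put
\[
r(x)=\min\{1/2,\ m^{2x/m-1}\}.
\]
This radius increases from $1/m$ and equals $1/2$ for $x\ge m/2$.

If exactly one label $(v,h,\varsigma)$ with direction $v$ has $\xi_i=1$, set $F_{i,v}=\varsigma\varphi_{v,r((i-h)\bmod m)}$. Otherwise set $F_{i,v}=0$. A \emph{trigger} at time $i$ is a flagged interval that starts at $i$ and has a label $(v,i\bmod m,1)$. The numbers of triggers at different times are independent Poisson variables with mean $1/m$. Set $x_i=v$ if $v$ is the only direction with a trigger at time $i$, and $x_i=0$ otherwise. Let $Z_i$ record $x_i$ and the $F_{i,v}$, and define
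\[
l(Z_i,\theta)=\tfrac12\|\theta\|^2-\langle x_i,\theta\rangle-\sum_{v\in\mathcal V}F_{i,v}(\theta).
\]

Shifting time and every $h$ by one preserves the construction, so $\{Z_i\}$ is stationary. Each $Z_i$ is a function of the interval processes at time $i$. Lemma~\ref{lem:interval} therefore gives $R(k)\le c_0k^{-\eta}$.

Symmetry in $\varsigma$ gives $\ev F_{i,v}=0$. Hence $L(\theta)=\frac12\|\theta\|^2-\langle\theta^*,\theta\rangle$, where $\theta^*=\ev x_i$ has norm at most $1/m$. The wells present at any one time have disjoint supports. So on $\Theta$ we have $\|\nabla l\|\le2+C_0/2\le K$ and $\|\nabla^2l\|_{\rm op}\le1+K/2\le K$. Thus Assumptions~\ref{A:mix} and~\ref{A:loss} hold.

\textbf{Step 3: A deterministic bound.} Let $z_j$ be the negative part of the first coordinate of $\theta_j^k$. If the first coordinate of $\theta_{j-1}^k$ is nonpositive, no well acts at that point. Also, each $x_i$ has a nonnegative first coordinate, and $\Pi$ only shrinks vectors. Hence, once $\gamma_j\le1$,
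\[
z_j\le\max\{(1-\gamma_j)z_{j-1},\ K\gamma_j\}.
\]
Since $z_j\le1$, $\gamma_j\to0$ and $\sum\gamma_j=\infty$, the $z_j$ are bounded by a deterministic null sequence that does not depend on $T$.

\textbf{Step 4: An event of constant probability.} From now on consider trajectory $a$, and drop its superscript. Fix $t\in[T/2,T]$, and put $i_1=\max I_t$ and $\mathcal W=(i_1-3m,i_1]$. Since $m=o(T^{1+\beta})$, all blocks that meet $\mathcal W$ have $\gamma_j\asymp T^{-\rho}$ and $B_j\asymp T^\beta$. Let $t_0$ be the last iteration whose block starts at or before $i_1-3m$. Put $i_0=\max I_{t_0}$, so that $i_0=i_1-3m+O(T^\beta)$. Let $E_t$ be the event that the following three conditions hold.
\begin{enumerate}[label=(\alph*)]
\item There is exactly one trigger in $\mathcal W$. Its time lies in $(i_1-m,i_1-2m/3]$ and in a block $I_u$ of this trajectory. Call its direction $v$.
\item No other interval with direction $v$ meets $\mathcal W$.
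\item If $\theta_{t_0}$ lies in a cone $S_{v'}$, no interval with direction $v'$ starts in $(i_0,i_1]$.
\end{enumerate}
There are $m/6+O(T^\beta)$ admissible times in (a), so (a) has probability $e^{-3}/6+o(1)$.

For a given direction, the expected number of intervals that start in a stretch of $4m$ times is $O(m^2\lambda)=o(1)$. The triggers in $\mathcal W$ are independent of all other intervals, so (b) fails with probability $o(1)$ given (a). The iterate $\theta_{t_0}$ is independent of the intervals that start after $i_0$, so (c) also fails with probability $o(1)$. Therefore $\pr(E_t)=e^{-3}/6+o(1)$, uniformly in $t$.

\textbf{Step 5: Return to the origin.} Work on $E_t$. For $t_0<j<u$, all $x_i$ in the block $I_j$ vanish. If $\theta_{j-1}$ lies outside the supports of the wells in that block, then $\theta_j=(1-\gamma_j)\theta_{j-1}$. Otherwise, \eqref{eq:support} shows that its unit direction is within $6\delta$ of a point of $\mathcal V$, and that the step has length at most $\gamma_j(1+2C_0)\|\theta_{j-1}\|$. The unit direction then changes by less than $2\delta$. So the iterate stays in $S_{v'}$ if it started there, and it stays outside all the cones if it started outside them.

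By (c), no interval with direction $v'$ meets $(i_0+m,i_1]$. Hence every step before $u$ whose block lies after $i_0+m$ multiplies the iterate by $1-\gamma_j$. The sizes $\gamma_j$ of these steps add up to order $\log^2T$. It follows that $\|\theta_{u-1}\|\le m^{-2}$. All wells vanish near such a point, by \eqref{eq:support}. Therefore
\begin{equation}\label{eq:kick}
\theta_u=(1-\gamma_u)\theta_{u-1}+\frac{\gamma_u}{B_u}v,\qquad\frac{\gamma_u}{B_u}\asymp\frac{\log^2T}m .
\end{equation}

\textbf{Step 6: Escape.} For $u\le j\le t$, write $\theta_j=y_jv+\theta_j^\perp$ with $\theta_j^\perp\perp v$. By (a) and (b), the trigger's well is present, with sign $+1$, from its start until $i_1$. Let $r_j$ be its radius at the last time of $I_j$. Then $r_u\sim1/m$, and
\begin{equation}\label{eq:slow}
1\le r_j/r_{j-1}\le1+O(T^\beta m^{-1}\log m)\le1+\delta\gamma_j/2\qquad(u<j\le t).
\end{equation}
We claim that
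\begin{equation}\label{eq:induct}
\|\theta_j^\perp\|\le m^{-2},\qquad(1-\delta/2)r_j\le y_j\le3/4\qquad(u\le j\le t).
\end{equation}
For $j=u$, this follows from \eqref{eq:kick}. Assume it for $j-1$. Then $\theta_{j-1}\in S_v$, so wells in other directions have no effect. Moreover, the transverse cutoff of the trigger's well equals one near $\theta_{j-1}$, because $m^{-2}<\delta/m$. Before projection, the update is therefore $\theta_j^\perp=(1-\gamma_j)\theta_{j-1}^\perp$ and
\[
y_j=(1-\gamma_j)y_{j-1}+\frac{\gamma_j}{B_j}\sum_{i\in I_j}r^{(i)}f\Big(\frac{y_{j-1}-r^{(i)}}{\delta r^{(i)}}\Big).
\]
Here $r^{(i)}\in[r_{j-1},r_j]$ is the radius at time $i$, and $f(x)=\{x\chi(x)\}'$. The function $f$ equals one on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|f|\le C_0$.

If $y_{j-1}\le(1+\delta)r_{j-1}$, then every argument of $f$ lies in $[-1,1]$. By \eqref{eq:slow},
\[
y_j\ge(1-\delta/2+\delta\gamma_j/2)r_{j-1}\ge(1-\delta/2)r_j .
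\]
If $y_{j-1}>(1+\delta)r_{j-1}$, then $y_j\ge(1-\gamma_j)(1+\delta)r_{j-1}-C_0\gamma_jr_j\ge r_j$.

For the upper bound, if $y_{j-1}\ge0.6$, then $f$ vanishes at all its arguments and $y_j\le y_{j-1}$. Otherwise $y_j\le0.6+C_0\gamma_j\le3/4$. The projection is thus inactive, and \eqref{eq:induct} follows.

By (a), $r_t=1/2$. So on $E_t$ the first coordinate of $\theta_t^a$ is at least $(\sqrt3/4)(1-\delta/2)-m^{-2}>0.4$.

\textbf{Step 7: Averaging.} By Steps 3, 4 and 6, the expected first coordinate of $\overline\theta_T$ is at least
\[
0.4\cdot\frac{e^{-3}}6\cdot\frac{\sum_{T/2\le t\le T}B_t}{2\sum_{t\le T}B_t}-o(1).
\]
This is bounded away from zero, uniformly over the initial values, while $\|\theta^*\|\le1/m\to0$. Jensen's inequality completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A. and J. C. Duchi (2013). The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory} 59, 573--587.

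Andrews, D. W. K. and D. Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{Int. Statist. Rev.} 62, 119--132.

Bradley, R. C. (2007). \emph{Introduction to Strong Mixing Conditions}. Kendrick Press.

Carlen, E. A., R. L. Frank, P. Ivanisvili and E. H. Lieb (2021). Inequalities for $L^p$-norms that sharpen the triangle inequality and complement Hanner's inequality. \emph{J. Geom. Anal.} 31, 4051--4073.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

Duchi, J. C., A. Agarwal, M. Johansson and M. I. Jordan (2012). Ergodic mirror descent. \emph{SIAM J. Optim.} 22, 1549--1578.

Fort, G., A. Juditsky and J. Liang (2026). Stochastic mirror descent under dependent observations. arXiv:2610.41251.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 135--141.

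Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31, 16--30.

Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Li, X., Q. Lei and W. B. Wu (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

Liu, R., X. Chen and Z. Shang (2023). Statistical inference with stochastic gradient methods under $\phi$-mixing data. arXiv:2302.12717.

Lovas, A. and M. Tukora (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Matou\v sek, J. (1997). On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.} 102, 189--197.

Merlev\`ede, F., M. Peligrad and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474.

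Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Robbins, H. and S. Monro (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 400--407.

Shen, Y., Y. Zhang and W.-X. Zhou (2026). SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.

\endgroup
\end{document}
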